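\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Dense Gaussian Sensor Networks with Noisy Samples:
Distortion Exponents at Fixed Delay and with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $N$ sensors samples a stationary Gaussian process whose spectral density decays as $|\omega|^{-x}$. The sensors share a Gaussian multiple access channel with sum power $P$ and a fixed number of channel uses per realization. For noiseless samples, Liu and Ulukus obtained a distortion of order $(\log NP)^{1-x}$ by separation. We let the samples carry Gaussian noise of any fixed positive variance, assume that $NP\to\infty$ and that $\log P$ is at most a small power of $N$, and find the optimal exponent in two settings. If the sensors only transmit and the block length stays fixed as $N$ grows, the minimum distortion is $\Lambda^{1-x}$ up to powers of $\log\Lambda$, where $\Lambda=\log(2+P)+(\log NP)^{2/(x+3)}$. (For $x>5$, the upper bound needs three channel uses per block.) For the Gauss-Markov process at constant sum power this is $(\log N)^{-2/5+o(1)}$, whereas the cut-set bound has order $(\log N)^{-1}$. With feedback and unrestricted block length, the minimum distortion is $(\log NP)^{1-x+o(1)}$, and no separation-based scheme attains this exponent. The case of transmit-only sensors with unrestricted block length remains open.
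\end{abstract}

\section{Introduction}
A dense sensor network measures a field at far more points than its channel can report, and every measurement is inexact. In this paper, we ask how well the field can be reconstructed when both limitations are present. There are $N$ sensors with sum power $P$, and one collector node, which hears them over a Gaussian multiple access channel of fixed bandwidth.

Liu and Ulukus \cite{LU,LU2} studied this problem for noiseless samples. For a class of processes whose Karhunen-Loeve eigenvalues decay as $k^{-x}$, and for a wide range of powers, they showed that the minimum distortion has the order $(\log NP)^{1-x}$ of the cut-set bound. They concluded that separation is order-optimal, that feedback is unnecessary, and that a constant sum power does as well as a constant power per sensor. In this paper, we examine these three conclusions when the samples are noisy.

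Gastpar and Vetterli \cite{GV} considered noisy observations of finitely many Gaussian variables and found that separation can be exponentially suboptimal. Lee, Barnes and \"Ozg\"ur \cite{LBO} obtained related results in parameter estimation, with analog schemes that need a channel use for each parameter. Bajwa, Sayeed and Nowak \cite{BSN} applied analog transmission to fields, with a number of transmissions that grows with the resolution. In this paper, the source has infinitely many components and the number of channel uses does not grow, so linear transmission cannot make the distortion vanish.

Nazer and Gastpar \cite{NG} used structured codes to compute sums over the channel, and Floor et al.\ \cite{Floor} superposed quantizers for zero-delay transmission. We use both ideas. When the sum power is bounded, however, all but a few quantizer layers must rely on the beamforming gain, and sensors with independent noises do not agree on a quantized value. We make the conditional mean of their signals act as the quantizer.

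Our results concern stationary Gaussian processes with spectral density of order $|\omega|^{-x}$, in the power range (\ref{range}) below. Suppose first that the sensors only transmit and that the block length is fixed. Theorems \ref{lower} and \ref{upper} show that the minimum distortion is
\begin{align}
\Lambda^{1-x}(\log\Lambda)^{O(1)},\qquad \Lambda=\log(2+P)+(\log NP)^{\frac{2}{x+3}} \label{law}
\end{align}
provided that $x\le5$ or that a block has at least three channel uses. The lower bound holds for arbitrary encoders, and for bounded $P$ it exceeds the cut-set bound by a power of $\log NP$. Suppose next that there is feedback and that the block length is unrestricted. Theorems \ref{cutset} and \ref{feedback} show that the minimum distortion is then $(\log NP)^{1-x+o(1)}$, while separation cannot do better than order $(\log NP)^{-(x-1)/x}$. We do not determine the exponent for transmit-only sensors with unrestricted block length.

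\section{System Model}
The source consists of $n$ independent realizations of a process $S(t)$, $0\le t\le1$. We call $n$ the block length, or delay. For each realization, sensor $i$ observes
\begin{align}
U_i=S(t_i)+W_i,\qquad t_i=\frac{i-1}{N-1}
\end{align}
The noises $W_i$ are Gaussian with mean zero and fixed variance $\sigma^2>0$, independent of the source and independent across sensors and realizations. A block occupies $m=nK$ channel uses, where $K$ is a fixed positive integer. The collector node receives
\begin{align}
Y=\sum_{i=1}^Nh_iX_i+Z\in\R^m,\qquad \sum_{i=1}^N\E|X_i|^2\le mP
\end{align}
where $Z$ is independent standard Gaussian noise. The gains are known and satisfy $0<\bar h_l\le h_i\le\bar h_u$. The distortion is $\E\|S-\hat S\|^2$, averaged over the block, where $\|\cdot\|$ is the norm of $L^2[0,1]$.

Let $D_n^N$ be the infimum of the distortion at block length $n$ when $X_i$ is a function of the $n$ samples of sensor $i$ alone. We call such sensors transmit-only. Let $D_{\rm fb}^N$ be the infimum over all block lengths when each input symbol may also depend on the past symbols of $Y$. Our results on $D_{\rm fb}^N$ remain true for the channel of \cite{LU}, where the sensors overhear each other, the feedback link is noisy, and only the power of the sensors is constrained.

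The power $P=P(N)$ is assumed to satisfy
\begin{align}
NP\to\infty,\qquad \log P\le N^{c_0} \label{range}
\end{align}
where $c_0>0$ is small and depends only on $x$. This includes constant sum power and constant power per sensor. Logarithms are natural. Positive constants $c,C$ may change from line to line, and depend only on the law of $S$ and on $\sigma,\bar h_l,\bar h_u$. In Section \ref{secupper} they may also depend on the fixed parameters of the scheme. We write $|\cdot|$ for Euclidean, Hilbert and Hilbert-Schmidt norms.

\section{The Class of Gaussian Random Processes}
Throughout, $S$ is a zero-mean stationary Gaussian process whose spectral density satisfies
\begin{align}
c(1+|\omega|)^{-x}\le f(\omega)\le C(1+|\omega|)^{-x} \label{spec}
\end{align}
for some $x>1$. The parameter $x$ plays the role of the eigenvalue decay rate in \cite{LU}. All Mat\'ern processes qualify, and the Gauss-Markov process has $x=2$. Put
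\begin{align}
\beta=\frac{x-1}{2},\qquad r=\lceil x\rceil,\qquad \alpha=\frac{\min(\beta,1)}{4}
\end{align}

The left inequality in (\ref{spec}) supplies independent local components for the lower bounds. Divide $[0,1]$ into $R$ equal \emph{regions}, and divide the middle third of each region into $L$ equal \emph{windows}. Fix smooth functions $\chi$ and $\psi\not\equiv0$ with values in $[0,1]$ and compact support in $(0,1)$, such that $\chi=1$ on $[1/3,2/3]$. Let $\chi_b$ be $\chi$ rescaled to region $b$, and let $\psi_{bj}$ be $\psi$ rescaled to window $j$ of that region.

\begin{Lem}\label{decomp}
With $a=cR^{-\beta}$ and $\delta=aL^{-\beta}$, the process can be represented as
\begin{align}
S=S_0+a\sum_{b=1}^Rw_b\chi_b+\delta\sum_{b=1}^R\sum_{j=1}^L\sum_{k\ge1}k^{-r-1}\xi_{bjk}\psi_{bj}^k \label{rep}
\end{align}
where the $w_b$ and $\xi_{bjk}$ are independent standard Gaussian variables, independent of the Gaussian process $S_0$.
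\end{Lem}
\begin{IEEEproof}
Let $g(t)=\sum_jg_j(Jt-j)$, where $J\ge1$ and the $g_j$ are supported in $(0,1)$. Since $(1+|\omega|)^x\le CJ^x(1+|\omega/J|^{2r})$,
\begin{align*}
\int\frac{|\hat g|^2}{f}\le CJ^{2\beta}\sum_j\left(\|g_j\|^2+\|g_j^{(r)}\|^2\right)
\end{align*}
Apply this with $J=R$ and $J=3RL$, noting that $\|\psi^k\|+\|(\psi^k)^{(r)}\|\le Ck^r$ and $\sum k^{-2}<\infty$. If $e_1,e_2,\ldots$ are the functions that multiply the Gaussian variables in (\ref{rep}), we get $\int|\sum y_i\hat e_i|^2/f\le Cc^2\sum y_i^2$. For a finitely supported signed measure $\mu$, Fourier inversion and the Cauchy-Schwarz inequality give $(\int g\,d\mu)^2\le C\operatorname{Var}(\int S\,d\mu)\int|\hat g|^2/f$. Hence $\sum_i(\int e_i\,d\mu)^2\le\operatorname{Var}(\int S\,d\mu)$ when $c$ is small. The covariance of $S$ minus $\sum_ie_i(t)e_i(t')$ is therefore a covariance, which we take for $S_0$.
\end{IEEEproof}

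The right inequality in (\ref{spec}) lets the upper bounds work with point values. Let $\mathcal T_l$ be the midpoints of $r2^l$ equal cells of $[0,1]$. Let $\Pi_l$ interpolate values on $\mathcal T_l$ by a polynomial of degree $r-1$ on each of the $2^l$ consecutive groups of $r$ cells.

\begin{Lem}\label{interp}
For any values $v$ on $\mathcal T_l$, $\|\Pi_lv\|^2$ is at most $C$ times the mean of their squares. Moreover,
\begin{align}
\E\|S-\Pi_lS\|^2\le C2^{-2l\beta},\qquad \E(S(t)-S(t'))^2\le C|t-t'|^{4\alpha}
\end{align}
\end{Lem}
\begin{IEEEproof}
The first claim follows by rescaling one group. The interpolation error of $e^{\mathrm i\omega t}$ is at most $C\min(1,|2^{-l}\omega|^r)$, and $|e^{\mathrm i\omega t}-e^{\mathrm i\omega t'}|\le2|\omega(t-t')|^{2\alpha}$. Square these bounds and integrate against $f$.
\end{IEEEproof}

\section{Lower Bounds on the Minimum Expected Distortion}
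\subsection{Arbitrary Block Length}
Call a scheme \emph{separation-based} if each sensor maps its own samples to a message $M_i$, the estimate is a function of these messages, and $\sum_iH(M_i)\le\frac m2\log(1+\bar h_u^2NP)$. This definition grants the channel code the full beamforming capacity.

\begin{Theo}\label{cutset}
For $NP\ge3$, we have $D_{\rm fb}^N\ge c(K\log NP)^{1-x}$. Every separation-based scheme, of any block length, has distortion at least $c(K\log NP)^{-(x-1)/x}$.
\end{Theo}

The first bound is the cut-set bound of \cite{LU}. The second is a version of the rate known in distributed nonparametric regression \cite{ZL}. We include a short proof of both.

\begin{IEEEproof}
Use (\ref{rep}) with $R=1$ for each realization. Condition on all source components except the vector $\xi$ of the $nL$ variables $\xi_{1j1}$. Distortion $D$ yields estimates of these variables with average squared error at most $CD/\delta^2$. By the Gaussian rate-distortion bound, $D\le c\delta^2$ requires $nL$ nats about $\xi$. The channel delivers at most $h(Y)-h(Z)\le\frac m2\log(1+\bar h_u^2NP)$ nats, even with feedback and overhearing. Taking $L=\lceil CK\log NP\rceil$ gives the first bound.

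In a separation-based scheme, the messages are independent given $\xi$. Each sample depends on at most one entry of $\xi$, with squared correlation at most $\delta^2/\sigma^2$. For independent jointly Gaussian pairs with correlation $\rho$, the strong data processing inequality \cite{EC} states that $I(\xi^n;M)\le\rho^2I(U^n;M)$ for every function $M$ of $U^n$. The messages thus carry at most $\delta^2\sigma^{-2}\sum_iH(M_i)$ nats about $\xi$. Taking $L=\lceil C(K\log NP)^{1/x}\rceil$ gives the second bound.
\end{IEEEproof}

\subsection{Transmit-Only Sensors with Fixed Block Length}
\begin{Theo}\label{lower}
There is a constant $C$ such that, for all $n$, $K$, $N$ and $P$ with $NP\ge C$,
\begin{align}
D_n^N\ge(2nK)^{-C}(\Lambda\log\Lambda)^{1-x}
\end{align}
\end{Theo}

We first explain where the exponent comes from. Sensor noise smooths every encoder into a polynomial of degree $d\approx\log NP$. To reach distortion $L^{1-x}$, the collector node must resolve fluctuations of size $L^{-\beta}$ in $L$ windows. The sensors do not know the level around which these fluctuations occur, so on their scale the polynomial acts as one of degree $dL^{-\beta}$. A window whose signal is steep masks the other windows, so a typical window may be steep on only a fraction $1/L$ of its range. A Remez inequality then limits the logarithm of its dynamic range to $dL^{-1-\beta}$. This must be of order at least $L$, which gives $L\lesssim d^{1/(2+\beta)}=d^{2/(x+3)}$.

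The proof needs three lemmas. The first describes masking. It combines Gaussian integration by parts, as used for total variation bounds in \cite{NP}, with the rotation argument of Kane \cite{Kane}.

\begin{Lem}\label{mask}
Let $G$ be a standard Gaussian vector. Let $T$ be a polynomial map into $\R^m$ of degree at most $d$, such that $A=\nabla T\nabla T^\top$ is positive definite everywhere. For $v\in\R^m$ and $\epsilon,\eta\in(0,1)$,
\begin{align}
d_{\rm TV}\big(T(G)+v,T(G)\big)\le\Pr\big(|A(G)^{-1/2}v|>\eta\big)+\epsilon+C(md)^3\eta/\epsilon
\end{align}
\end{Lem}
\begin{IEEEproof}
We claim that a vector-valued polynomial $p$ of degree at most $q$ satisfies
\begin{align}
\Pr\big(|\nabla p(G)|>s|p(G)|\big)\le Cq^2/s \label{weak}
\end{align}
Take further independent standard Gaussian vectors $g,G'$, and put $y(\phi)=\langle g,p(G\cos\phi+G'\sin\phi)\rangle$. Given $G$, the second moment of $y'(0)$ is $|\nabla p|^2$ and its fourth moment is at most $9|\nabla p|^4$. By the Paley-Zygmund inequality, with conditional probability at least $1/50$ we have both $|y'(0)|\ge|\nabla p|/\sqrt2$ and $|y(0)|\le3|p|$. On the other hand, factoring a nonzero trigonometric polynomial gives $|y'/y|\le q+\sum_\zeta|e^{\mathrm i\phi}-\zeta|^{-1}$, with at most $2q$ roots $\zeta$. So $|y'|>s|y|/5$ on at most a fraction $Cq^2/s$ of the circle. The law of $(y(\phi),y'(\phi))$ does not depend on $\phi$, and (\ref{weak}) follows.

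Assume $v\ne0$ and put $h=\nabla T^\top A^{-1}v$. Then $\nabla T\,h=v$ and $|h|=|A^{-1/2}v|$. Write $h=p_1/p_2$ with $p_2=\det A$. Both polynomials have degree at most $2md$ and vanish nowhere. With $s=C(md)^3/\epsilon$, define
\begin{align*}
\Xi_i=|p_i|^{-2}\sum_{k\ge0}s^{-2k}|\nabla^kp_i|^2,\qquad i=1,2
\end{align*}
Applying (\ref{weak}) with $s/2$ to each $\nabla^kp_i$ shows that $\Xi_1,\Xi_2\le2$ with probability at least $1-\epsilon$. Wherever $\Xi_i\le3$, we have $|\nabla p_i|\le2s|p_i|$ and $|\nabla\Xi_i|\le Cs$.

Let $\varphi$ be a smooth cutoff, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put $u=\gamma h$, where $\gamma=\varphi(\Xi_1)\varphi(\Xi_2)\varphi(|h|^2/\eta^2)$. Then $|u|\le2\eta$ and $|\nabla u|\le Cs\eta$. The Gaussian divergence $u^*=\langle u,G\rangle-\operatorname{div}u$ satisfies $\E(u^*)^2\le\E|u|^2+\E|\nabla u|^2$. For a smooth test function $F$ with values in $[0,1]$,
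\begin{align*}
\Big|\frac{d}{dt}\E[\gamma F(T+tv)]\Big|=\big|\E[F(T+tv)u^*]\big|\le Cs\eta
\end{align*}
Integrate over $t\in[0,1]$ and add $\E(1-\gamma)\le\Pr(|h|>\eta)+\epsilon$.
\end{IEEEproof}

In the next two lemmas, polynomials have one variable and coefficients in a real Hilbert space, and suprema over $|z|\le\gamma$ are over complex $z$.

\begin{Lem}\label{growth}
If $\Psi\not\equiv0$ has degree at most $d$, $w$ is standard Gaussian and $\gamma>0$, then
\begin{align}
\E\log\sup_{|z|\le\gamma}\frac{|\Psi(w+z)|}{|\Psi(w)|}\le C+Cd\gamma\log(2+1/\gamma)
\end{align}
\end{Lem}
\begin{IEEEproof}
Let $g$ be standard Gaussian in the span of the coefficients, and put $q=\langle g,\Psi\rangle$. At each complex point, $\E_g\log|q|$ is within $C$ of $\log|\Psi|$. For $|z|\le\gamma$,
\begin{align*}
\log\left|\frac{q(w+z)}{q(w)}\right|\le\sum_{\zeta:\,q(\zeta)=0}\log\left(1+\frac{\gamma}{|w-\operatorname{Re}\zeta|}\right)
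\end{align*}
The right side does not depend on $z$. It has at most $d$ terms, counted with multiplicity, and each has mean at most $C\gamma\log(2+1/\gamma)$ over $w$.
\end{IEEEproof}

\begin{Lem}\label{remez}
Let $\xi$ be standard Gaussian, $\nu\ge4$ and $0<\theta\le1/400$. Suppose that a polynomial $p$ satisfies $\sup_{|z|\le6}|p(z)|\le e^\nu|p(0)|$ and $\Pr(|p(\xi)|>1)\le\theta$. Then $|p|\le2e^{168\nu\theta}$ on $[-1,1]$.
\end{Lem}
\begin{IEEEproof}
We use Erd\'elyi's inequality \cite[Theorem 5.1.2]{BE}: if a real trigonometric polynomial of degree at most $k$ has modulus at most $1$ outside a subset of a period of measure $s\le\pi/2$, then its modulus is at most $e^{4ks}$ everywhere.

Write $\xi=y\cos\phi$, with $y$ Rayleigh and $\phi$ uniform and independent. Since $\Pr(1\le y\le2)>0.47$, there is a value $y\in[1,2]$ for which $\{\phi:|p(y\cos\phi)|>1\}$ has measure at most $s=14\theta$. Let $M=\max_{[-y,y]}|p|$, and project $p$ on its direction at a maximizing point. By Cauchy's estimate, truncating this scalar polynomial at degree $k=\lceil2\nu\rceil$ changes it by at most $e^\nu M\sum_{l>k}3^{-l}\le e^{-\nu}M$ on $[-2,2]$. Erd\'elyi's inequality, applied to the truncation at $y\cos\phi$, gives
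\begin{align*}
(1-e^{-\nu})M\le e^{4ks}(1+e^{-\nu}M)
\end{align*}
Since $4ks\le168\nu\theta\le\nu/2$, the claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{lower}]
Consider a code with distortion $D$. Let $S$ be a realization in the block whose estimate $\hat S(Y)$ has expected squared error at most $D$. Then $\|S-\hat S(Y)\|^2\le10D$ with probability at least $0.9$. We will turn $\hat S$ into a short list of estimates that is independent of many coefficients of $S$.

\emph{Step 1: Reduction to polynomials.} Let $\rho<1$ be the correlation between $U_i$ and $S(t_i)$. Let $F_i$ be the conditional mean of $X_i$ given the source. It is a function of the $n$ source values at $t_i$. By Mehler's formula, conditioning multiplies the Hermite component of degree $k$ by $\rho^k$. The truncation $F_i^{\le d}$ at degree $d$ therefore has $L^2$ error at most $\rho^d(\E|X_i|^2)^{1/2}$. Choose $2\le d\le C\log NP$ with $\rho^{2d}NP\le1$, and write
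\begin{align*}
Y=Y'+\Delta,\qquad Y'=\sum_ih_iF_i^{\le d}+Z
\end{align*}
The truncation errors contribute at most $\bar h_u\rho^d\sqrt{NmP}$ to the $L^2$ norm of $\Delta$. The terms $X_i-F_i$ are orthogonal, and contribute at most $\bar h_u\sqrt{mP}$. Thus $\E|\Delta|^2\le Cm(1+P)$.

There is consequently a fixed set $\mathcal N$ of at most $(Cm(1+P))^{m/2}$ points such that, with probability at least $0.99$, $\Delta$ is within $0.01$ of $\mathcal N$. Since $Z$ is independent of $(S,\Delta)$, rounding $\Delta$ to $\mathcal N$ changes the law of $(S,Y)$ by at most $0.02$ in total variation. Hence
\begin{align}
\Pr\Big(\min_{y\in\mathcal N}\|S-\hat S(Y'+y)\|^2\le10D\Big)\ge0.88 \label{list}
\end{align}
We can write $Y'=\sum_ip_i(S(t_i))+Z$, where the $p_i:\R\to\R^m$ are polynomials of degree at most $d$ whose coefficients depend on the other $n-1$ realizations.

\emph{Step 2: A region that is masked by the others.} Let $\epsilon=c/m^2$ with $c$ small. Use (\ref{rep}) with $R=\lceil m/\epsilon\rceil$ and with $L\ge400/\epsilon$ to be chosen. Define
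\begin{align}
v_{bjk}=\frac{\partial Y'}{\partial\xi_{bjk}}=\delta k^{-r-1}\sum_ip_i'(S(t_i))\psi_{bj}(t_i)^k,\qquad A_b=\sum_{j,k}v_{bjk}v_{bjk}^\top \label{grad}
\end{align}
The $R$ nonnegative numbers $\tr[(I+\sum_{b'}A_{b'})^{-1}A_b]$ sum to at most $m$. Fix a region $b$ for which this number has mean at most $\epsilon$, and put $A=I+\sum_{b'\ne b}A_{b'}$. In terms of the eigenvalues $\mu$ of $A^{-1}A_b$, the number is $\sum\mu/(1+\mu)$. When it is at most $1/2$, we have $\sum\mu\le1$. Therefore
\begin{align}
\Pr\big(\tr(A^{-1}A_b)>1\big)\le2\epsilon \label{lev}
\end{align}

Split the randomness into three independent parts. The first is $\xi=(\xi_j)_{j\le L}$, where $\xi_j=\xi_{bj1}$. The second, $G$, consists of $Z$ and all $\xi_{b'jk}$ with $b'\ne b$. The third, $\mathcal I$, consists of the remaining terms of (\ref{rep}) and the other realizations. Since the windows are disjoint, given $\mathcal I$ we have
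\begin{align}
Y'=T(G)+\sum_{j=1}^LV_j(\xi_j),\qquad V_j(0)=0,\qquad \nabla T\nabla T^\top=A
\end{align}
Here $T$ is a polynomial of degree at most $d$ in finitely many linear forms of $G$, so Lemma \ref{mask} applies to it.

Let $\pi_j(z)$ be the square-summable sequence $(A^{-1/2}v_{bjk})_{k\ge1}$ evaluated at $\xi_j=z$. It is a polynomial in $z$ determined by $(\mathcal I,G)$, and its first component is $A^{-1/2}V_j'(z)$. Also, $\sum_j|\pi_j(\xi_j)|^2=\tr(A^{-1}A_b)$. Put $\theta_j=\Pr(|\pi_j(\xi_j)|>1\mid\mathcal I,G)$. These events are conditionally independent, so (\ref{lev}) gives $\E[1-\prod_j(1-\theta_j)]\le2\epsilon$. It follows that $\Pr(\sum_j\theta_j>1)\le4\epsilon$, and hence
\begin{align}
\frac1L\sum_j\Pr\Big(\theta_j>\frac1{\epsilon L}\Big)\le5\epsilon \label{rare}
\end{align}

\emph{Step 3: The dynamic range of a window.} Regard $\pi_j(0)$ as a polynomial $\Psi(w_b)$ in the level $w_b$ of the region. Its coefficients are independent of $w_b$, because $\chi_b$ vanishes on the windows that define $A$. Expand $\Psi(w_b+z)=\sum_{l<d}\Psi_lz^l$. Inside window $j$, adding $z$ to $w_b$ adds $az$ to $S$, while adding $z$ to $\xi_j$ adds $\delta z\psi_{bj}$. Taylor's formula in (\ref{grad}) therefore gives, for the $k$-th component,
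\begin{align}
[\pi_j(z)]_k=\sum_{l<d}(L^{-\beta}z)^l\Big(\frac{k+l}{k}\Big)^{r+1}[\Psi_l]_{k+l}
\end{align}
This identity is the reason for including all powers of $\psi$ in (\ref{rep}). It holds regardless of cancellation among the sensors. By Cauchy's estimate,
\begin{align*}
\sup_{|z|\le6}|\pi_j(z)|\le d^{r+2}\sup_{|z|\le6L^{-\beta}}|\Psi(w_b+z)|
\end{align*}
If $\Psi\equiv0$, then $\pi_j\equiv0$. Otherwise, apply Lemma \ref{growth} and Markov's inequality. In either case, with probability at least $1-\epsilon$, $\pi_j$ satisfies the growth condition of Lemma \ref{remez} with $\nu=C\epsilon^{-1}(\log d+dL^{-\beta}\log L)$. Put $H=1+168\nu/(\epsilon L)$, and let $\mathcal E_j$ be the event that $|A^{-1/2}V_j(z)|>e^H$ for some $z\in[-1,1]$. Lemma \ref{remez} and (\ref{rare}) give
\begin{align}
\frac1L\sum_j\Pr(\mathcal E_j)\le6\epsilon \label{flat}
\end{align}

\emph{Step 4: A short list.} Call $j$ good if $\Pr(\mathcal E_j\mid\mathcal I)\le\sqrt\epsilon$, and let $\mathcal J$ be the set of good $j$ with $|\xi_j|\le1$. By (\ref{flat}), at least half of the windows are good with probability at least $1-12\sqrt\epsilon$. Goodness depends only on $\mathcal I$, and $\Pr(|\xi_j|\le1)>0.68$. So $\Pr(|\mathcal J|<L/4)\le0.1$.

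Condition on $\mathcal I$, $\mathcal J$ and $(\xi_j)_{j\notin\mathcal J}$. Then $G$ is still standard Gaussian and independent of $\xi_{\mathcal J}$, and the density of $\xi_{\mathcal J}$ is at most $1$. From the compact set $\{V_j(z):j\in\mathcal J,\ z\in[-1,1]\}$, choose a basis $u_1,\ldots,u_{m'}$ of its span with maximal volume, where $m'\le m$. By Cramer's rule, every element of the set has coordinates in $[-1,1]$. Thus
\begin{align*}
\sum_{j\in\mathcal J}V_j(\xi_j)=\sum_{s\le m'}y_su_s,\qquad |y_s|\le L
\end{align*}
Let $\eta=\epsilon/(md)^3$. Form $Y''$ from $Y'$ by rounding each $y_s$ toward zero to a multiple of $\eta e^{-H}$. Each $u_s$ comes from a good window, so $|A^{-1/2}u_s|>e^H$ has conditional probability at most $\sqrt\epsilon$. For each fixed $\xi_{\mathcal J}$, apply Lemma \ref{mask}, with $\sqrt\epsilon$ in place of $\epsilon$, to the $m'$ rounding errors. The laws of $(\xi_{\mathcal J},Y')$ and $(\xi_{\mathcal J},Y'')$ are then within $Cm\sqrt\epsilon\le0.01$ in total variation.

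Say that a function \emph{succeeds} if its squared distance from $S$ on the windows in $\mathcal J$ is at most $10D$. On these windows, $S$ is a known function plus $\delta\sum_{j\in\mathcal J}\xi_j\psi_{bj}$, and does not involve $G$. By (\ref{list}), with overall probability at least $0.87$, some $\hat S(Y''+y)$ with $y\in\mathcal N$ succeeds.

Given $G$, the vector $Y''$ has at most $(3Le^H/\eta)^m$ possible values. All the functions $\hat S(Y''+y)$ thus belong to a list that is conditionally independent of $\xi_{\mathcal J}$ and has size at most $e^\iota$, where
\begin{align}
\iota=(2m)^C\big(\log(2+P)+\log(Ld)+dL^{-1-\beta}\log L\big)
\end{align}
Since $d\le C\Lambda^{2+\beta}$, the choice $L=\lceil(2m)^{C'}\Lambda\log\Lambda\rceil$ with $C'$ large gives $\iota\le L-1$.

A fixed function succeeds only if $\xi_{\mathcal J}$ lies in a fixed ball of squared radius $CRLD/\delta^2$. Suppose that $D\le c\delta^2/R$ with $c$ small. When $|\mathcal J|\ge L/4$, this ball has volume at most $e^{-L}$. We obtain $0.87\le0.1+e^{-1}$, which is false. Therefore $D\ge c\delta^2/R\ge cR^{-x}L^{1-x}$, as claimed.
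\end{IEEEproof}

\section{Upper Bounds on the Minimum Expected Distortion}\label{secupper}
The schemes below use independent uniform dithers known to all nodes. Their power bounds hold for every value of the dithers, so the dithers can be fixed at a value that is no worse than average.

\subsection{Computing Step Functions over the Channel}
Let $n$ be fixed, and put
\begin{align}
\lambda=\log\min(N,NP),\qquad B=\log\lambda,\qquad \kappa=\lambda/\log^3\lambda
\end{align}
Call a quantity \emph{negligible} if it decays faster than every power of $1/\lambda$. Let $\Omega$ be the event that every realization in the block has supremum norm and $\alpha$-H\"older constant at most $B$, and satisfies $\|S-\Pi_lS\|\le B2^{-l\beta}$ for $1\le l\le2B$. By Lemma \ref{interp}, Kolmogorov's continuity theorem and Gaussian concentration, $\Pr(\Omega^c)\le CBe^{-cB^2}$, which is negligible.

A \emph{query} specifies a point value $s_j$ of one realization, an interval $I_j\subset[-B,B]$ of length at least $\lambda^{-\beta-2}$, and a step function $a_j:\R\to[-1,1]$. Let $\Delta_j$ be the distance from $s_j$ to the jumps of $a_j$, divided by the length of $I_j$.

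\begin{Lem}\label{query}
For large $\lambda$, any list of at most $\lambda$ queries can be sent in one channel use with the following guarantee. Given a source block in $\Omega$ with $s_j\in I_j$ for all $j$, the collector node obtains, except with uniformly negligible probability, a number $y$ with
\begin{align}
\Big|y-\sum_ja_j(s_j)\Big|\le e^{-\lambda/4}+\lambda\sum_j\|a_j\|_\infty e^{-\kappa\Delta_j} \label{acc}
\end{align}
Each sensor has expected power at most $P/N$, even if the list is chosen through feedback.
\end{Lem}

The proof uses a fast decreasing polynomial, in the sense of \cite{IT}, and unbiased estimation of a polynomial approximation, as in \cite{CL}.

\begin{IEEEproof}
Let $M_0$ be the power of two in $[10\kappa,20\kappa)$, and put
\begin{align*}
\Phi(\theta)=\prod_{M=2,4,8,\ldots,M_0}\left(\frac{\sin(M\theta/2)}{M\sin(\theta/2)}\right)^{2M_0/M}
\end{align*}
This is an even trigonometric polynomial of degree at most $d_0=M_0\log_2M_0=O(\lambda/\log^2\lambda)$, with $0\le\Phi\le\Phi(0)=1$. Bernstein's inequality gives $\int_{-\pi}^\pi\Phi\ge c/d_0$. On $[-\pi,\pi]$, each ratio has modulus at most $\min(1,\pi/(M|\theta|))$. Keeping only the factor with $2\pi\le M|\theta|<4\pi$, when there is one, shows that $\Phi(\theta)\le2e^{-\kappa|\theta|}$.

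Choose an affine coordinate in which $I_j=[-1/2,1/2]$. In this coordinate, define a polynomial $q_j$ of degree at most $d_0$ by
\begin{align*}
q_j(\cos\phi)=\frac{\int_{-\pi}^\pi a_j(\cos(\phi-\theta))\Phi(\theta)\,d\theta}{\int_{-\pi}^\pi\Phi(\theta)\,d\theta}
\end{align*}
If $|\cos\phi-s_j|\le1/\kappa$, then $a_j(\cos(\phi-\theta))=a_j(s_j)$ for $|\theta|<\Delta_j-1/\kappa$. Hence
\begin{align}
|q_j(\cos\phi)-a_j(s_j)|\le C\frac{d_0}{\kappa}\|a_j\|_\infty e^{-\kappa\Delta_j}\le\lambda\|a_j\|_\infty e^{-\kappa\Delta_j} \label{approx}
\end{align}

Return to the original coordinate. Since $q_j$ was bounded by $1$ on $[-1,1]$, its coefficients are now at most $e^{O(d_0\log\lambda)}=e^{o(\lambda)}$. Define the real polynomial $g_j(u)=\E q_j(u+\mathrm i\sigma G)$, with $G$ standard Gaussian. All moments of $W_i+\mathrm i\sigma G$ of positive order vanish, so $\E g_j(s+W_i)=q_j(s)$. Moreover, $|g_j(u)|\le e^{o(\lambda)}(1+|u|)^{d_0}$ uniformly over all queries. At $u=U_i$, this envelope has second moment $e^{o(\lambda)}$, both unconditionally and given a source block in $\Omega$.

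Let $\mathcal C_j$ be the set of sensors within $\lambda^{-(\beta+4)/\alpha}$ of the position of $s_j$. It has at least $N\lambda^{-C}$ members, and on $\Omega$ their source values are close enough to $s_j$ for (\ref{approx}). Sensor $i$ sends
\begin{align*}
\frac{e^{\lambda/3}}{h_i}\sum_{j:\,i\in\mathcal C_j}\frac{g_j(U_i)}{|\mathcal C_j|}
\end{align*}
where each term uses the sample of the relevant realization. Its power is at most $e^{2\lambda/3+o(\lambda)}/N^2\le P/N$. Let $y$ be the channel output times $e^{-\lambda/3}$. Given the source, its mean is $\sum_j|\mathcal C_j|^{-1}\sum_{i\in\mathcal C_j}q_j(S(t_i))$, and its variance is at most $e^{o(\lambda)}/N+e^{-2\lambda/3}$. Chebyshev's inequality and (\ref{approx}) give (\ref{acc}).
\end{IEEEproof}

\subsection{Transmit-Only Sensors with Fixed Block Length}
\begin{Theo}\label{upper}
Assume (\ref{range}). Fix $n$ and $K$, with $nK\ge3$ if $x>5$. Then $D_n^N\le\Lambda^{1-x}(\log\Lambda)^C$ for all large $N$.
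\end{Theo}
\begin{IEEEproof}
We use one of two schemes, according to which term of $\Lambda$ is larger.

\emph{Case 1: $\log(2+P)\ge\Lambda/2$.} Let $L=r2^l$ be the largest number of this form below $c\log P/\log\log P$. Put $M=\lceil L^{2\beta}\rceil$ and $Q=4ML$. Number the values of the $n$ realizations on $\mathcal T_l$ as $s_1,\ldots,s_{nL}$. Each of the $M$ sensors nearest to the position of $s_j$ forms the integer $\lfloor U_i+\omega_{ij}\rfloor$, with a dither $\omega_{ij}\in[0,1]$. It clips this integer to $[-L,L]$, multiplies it by $LQ^j/h_i$, and adds it to its input in the first channel use. The sum power is at most $L^CQ^{2nL}\le P$ when $c$ is small.

The collector node divides its output by $L$, rounds, and reads the balanced base-$Q$ digits. Except with probability $Ce^{-cL^2}$, no clipping occurs and digit $j$ is the sum of the $M$ integers. Dithered rounding is unbiased, and every digit is at most $Q$ in modulus. So digit $j$ divided by $M$ estimates $s_j$ with mean squared error at most $C(1/M+(M/N)^{4\alpha})$. This is $O(L^{-2\beta})$ when $c_0$ is small. By Lemma \ref{interp}, interpolation gives distortion $O(L^{1-x})$.

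\emph{Case 2: $\log(2+P)<\Lambda/2$.} Here $P\le N$ for large $N$, so $\lambda\ge\frac12\log NP$. Let $l_1$ be the largest integer with $2^{l_1(2+\beta)}\le\lambda$. List the values of all realizations on $\mathcal T_1,\ldots,\mathcal T_{l_1}$ in order of level, and let $J_l\le2nr2^l$ be the number listed through level $l$. For the $j$-th value, of level $l$, put $n_j(s)=\lfloor2^{l\beta}s+\omega_j\rfloor$ with a dither $\omega_j\in[0,1]$, clipped at $\pm\lfloor\lambda^2\rfloor$. Clipping has no effect on $[-B,B]$. Apply Lemma \ref{query} with
\begin{align*}
I_j=[-B,B],\qquad a_j=Q^{-j}n_j,\qquad Q=\lceil\lambda^4\rceil
\end{align*}

Call level $l$ \emph{clear} if $\kappa\Delta_j\ge J_l\log Q$ for all $j\le J_l$. Given the source, a union bound over the dithers shows that level $l$ fails to be clear with probability at most
\begin{align}
CJ_l\,2^{l\beta}\frac{BJ_l\log Q}{\kappa}\le p_l:=CB^5\,2^{l(2+\beta)}/\lambda
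\end{align}
Assume $\Omega$ and (\ref{acc}). If level $l$ is clear, then, since $J_l\log Q=o(\lambda)$,
\begin{align*}
\Big|y-\sum_{j\le J_l}Q^{-j}n_j(s_j)\Big|\le7\lambda^3Q^{-J_l-1}
\end{align*}
For $j\le J_l$, the integer nearest to $Q^jy$ is therefore $\sum_{i\le j}Q^{j-i}n_i(s_i)$. Successive differences recover the first $J_l$ digits.

The collector node does not know which levels are clear, so it uses a stopping rule of Lepski's type \cite{Lep}. For each realization, let $\tilde S_l$ interpolate the decoded level-$l$ digits times $2^{-l\beta}$, and let $\tilde S_0=0$. If level $l$ is clear, then $\|\tilde S_k-S\|\le\rho_k:=CB2^{-k\beta}$ for all $k\le l$. Output $\tilde S_{l^*}$, where $l^*\le l_1$ is the largest index such that $\|\tilde S_k-\tilde S_{k-1}\|\le2\rho_{k-1}$ for all $1\le k\le l^*$. The output always has norm $O(B)$, so the negligible events contribute negligibly to the distortion. If level $l$ is clear, then $l^*\ge l$, and summing the later increments shows that the error is $O(\rho_l)$. The distortion is thus at most
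\begin{align}
CB^2\Big(2^{-2l_1\beta}+\sum_{l\le l_1}2^{-2l\beta}p_l\Big) \label{sum}
\end{align}

If $x\le5$, then $\beta\le2$ and the terms of the sum are nondecreasing in $l$. If $x>5$, run the scheme in three channel uses with independent dithers, and output the pointwise median. Its error is $O(\rho_l)$ whenever level $l$ is clear in two of the runs. This replaces $p_l$ by $3p_l^2$, and the terms again increase with $l$. In both cases (\ref{sum}) is at most $B^C2^{-2l_1\beta}$. Since $2^{l_1}$ is of order $\lambda^{2/(x+3)}$, and hence of order $\Lambda$, the proof is complete.
\end{IEEEproof}

\subsection{Sensors with Feedback}
In the scheme above, one value close to a threshold can destroy the deeper layers. With feedback, the collector node can find such values first and silence them. The test that finds them has thresholds of its own, but it detects a rarer event, needs fewer layers, and so tolerates values closer to its thresholds. We iterate this observation.

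\begin{Theo}\label{feedback}
Assume (\ref{range}). For every $\epsilon'>0$, there is a block length, independent of $N$, at which a code with feedback achieves distortion at most $(\log NP)^{1-x+\epsilon'}$ for all large $N$. Consequently, $D_{\rm fb}^N=(\log NP)^{1-x+o(1)}$.
\end{Theo}
\begin{IEEEproof}
If $P>N$, Case 1 above suffices. Otherwise $\lambda\ge\frac12\log NP$. Let $1/\epsilon\ge5$ be an integer, and choose $L=r2^l$ of order $\lambda^{1-4\epsilon}$. For each of the $nL$ values $s_j$ on $\mathcal T_l$, the nodes maintain an interval $I_j$, initially $[-B,B]$. Each \emph{stage} replaces $I_j$ by a subinterval that is shorter by a factor $\lambda^\epsilon$. After $\lceil(\beta+1)/\epsilon\rceil$ stages, the length is below $L^{-\beta}$.

A stage has $k^*=1/\epsilon-2$ rounds of one channel use each. Rescale each $I_j$ to unit length, and put
\begin{align*}
w_k=\lambda^{k\epsilon-1},\qquad \iota_k=\lambda^{(k-1)\epsilon}
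\end{align*}
Let $\Gamma_{k^*}$ be a freshly dithered grid of spacing $\lambda^{-\epsilon}$, and let $F_{k^*}=\R$. For $k=k^*-1,\ldots,0$, define
\begin{align}
F_k=\Gamma_{k+1}+[-w_{k+1},w_{k+1}],\qquad \Gamma_k=\Gamma_{k+1}+\{-w_{k+1},w_{k+1}\}
\end{align}
Each interval of $\R\setminus\Gamma_k$ lies inside $F_k$ or is disjoint from it. Call those inside \emph{marked}. They have length at most $\lambda^{-\epsilon}$, and $O(\lambda^\epsilon)$ of them meet $I_j$.

For $k<k^*$, the expected number of values in $F_k$ is $O(L\lambda^\epsilon w_{k+1})=O(\lambda^{-\epsilon}\iota_k)$. Also $nL\le\iota_{k^*}$. Hence, except with probability $O(\lambda^{-\epsilon})$ over the dither, each $F_k$ contains at most $\iota_k$ values. In particular, $F_0$ contains none. Call such a stage \emph{regular}.

All values start the stage active. In round $k=1,\ldots,k^*$, each active value reports the index of the marked interval containing it, or $0$ if there is none. Indices are positive integers below $\lambda$. A value with a nonzero report has been located to the required accuracy and becomes inactive. In a regular stage, a value that is active in round $k$ lies outside $F_{k-1}$, so its distance from $\Gamma_k$ is at least $w_k$. Since $F_{k^*}=\R$, every value is located by the last round.

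It remains to convey the reports of round $k$. At most $\iota_k$ of them are nonzero, so there are at most $\lambda^{2\iota_k}$ possible report vectors. Put $M=\lceil\lambda^{4\iota_k}\rceil$. Under uniform random weights $c_j\in\{1,\ldots,M\}$, two distinct vectors have equal weighted sums with probability at most $1/M$. So some choice of weights separates all of them. Apply Lemma \ref{query} to the active values, with $a_j$ equal to the report times $c_j/(M\lambda)$. Since $\iota_k\log\lambda=o(\kappa w_k)$, the error is at most
\begin{align*}
e^{-\lambda/4}+\lambda^2e^{-\kappa w_k}<\frac1{2M\lambda}
\end{align*}
and all nodes recover the reports from the channel output. If a decoded report is inconsistent, the nodes continue with any agreed subintervals of the prescribed length.

The queries in an error-free run depend only on the source and the dithers. We may therefore apply Lemma \ref{query} to these queries conditionally on the source and the dithers. It follows that on $\Omega$, except with negligible probability, the actual run follows the error-free run as long as the stages are regular.

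Repeat the whole procedure $2q+1$ times with independent dithers, where $q=\lceil2\beta/\epsilon\rceil$. Estimate $s_j$ by the median of the midpoints of its final intervals, and interpolate. Given the source, the error-free runs are independent. So a majority of them have only regular stages, except with probability $O(\lambda^{-q\epsilon})=O(\lambda^{-2\beta})$. All estimates lie in $[-B,B]$, and the distortion is therefore $O(B^2L^{-2\beta})=O(B^2\lambda^{(1-4\epsilon)(1-x)})$.

The total number of channel uses depends on $\epsilon$ and $x$, but not on $n$, because all realizations are handled together. We choose $n$ so that $nK$ is at least this number. Taking $\epsilon$ small proves the first claim, and Theorem \ref{cutset} gives the second.
\end{IEEEproof}

On the noisy feedback link of \cite{LU}, the collector node can broadcast the decoded reports in one additional channel use per round, while the sensors are silent. With enough collector power, the probability that any sensor errs is negligible. Theorem \ref{feedback} therefore holds for that channel too.

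\section{Conclusion}
For stationary Gaussian processes with spectral decay rate $x$, and for powers in the range (\ref{range}), we determined the distortion exponent under sensor noise in two settings. Transmit-only sensors with a fixed block length obey (\ref{law}), provided that a block has three channel uses when $x>5$. With feedback and unrestricted block length, the distortion is $(\log NP)^{1-x+o(1)}$.

Each conclusion of the noiseless theory is affected. Separation no longer attains the optimal exponent. For transmit-only sensors with a fixed block length, a constant sum power gives the exponent $2(x-1)/(x+3)$, whereas a constant power per sensor gives $x-1$. At constant sum power, feedback brings the exponent arbitrarily close to $x-1$, again with a fixed block length. For the Gauss-Markov process, these exponents are $2/5$ and $1$.

The bound in Theorem \ref{lower} loses only a power of $nK$, so it keeps its exponent for block lengths $n=\Lambda^{o(1)}$. It does not cover block lengths that grow arbitrarily fast with $N$. Whether such codes give transmit-only sensors a better exponent is left open.

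\end{document}
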